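# The Exact Cost of Cycle Consistency in Robust Group Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cycle-consistency methods solve group synchronization by multiplying measurements and comparing the products, so they apply to every compact group. We determine how much work any such method needs under the uniform corruption model with $n$ nodes, edge probability $p$ and inlier probability $q_g$. For $SO(3)$ and every other nonabelian connected compact Lie group, the optimal number of black-box group operations for exact recovery is

$$\frac{n}{q_g}+\frac{n}{(npq_g^2)^{\lceil h\rceil}},\qquad h=\frac{\log n}{2\log(npq_g)},$$

up to a factor $n^{o(1)}$ and a factor $1+o(1)$ in $h$. This holds down to the information-theoretic threshold. The lower bound is unconditional and allows adaptivity, cycles of any length and unlimited side computation. For large permutation groups, the same formula gives the number of input entries that an arbitrary algorithm must read. Near the threshold on the complete graph, the cost is $n^{(1/2+o(1))\log n/\log\log n}$. For $SO(2)$, black-box methods have this same cost, whereas lattice reduction succeeds in polynomial time.

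## 1 Introduction

In structure from motion and image matching, one estimates group elements from measurements of their ratios, many of which are wrong. Correct ratios multiply to the identity around every cycle. Lerman and Shi [16] built on this fact a framework, cycle-edge message passing (CEMP), that treats all compact groups alike. They asked whether a method of this type can reach the information-theoretic sample complexity, and what longer cycles gain and cost. We answer these questions for the whole class of methods that multiply and compare.

Sections 1.1 and 1.2 define the problem and the models of computation. Section 1.3 explains the main ideas, and Sections 1.4 and 1.5 summarize the results and the layout.

### 1.1 Problem Formulation

Let $\mathcal G$ be a compact group with identity $e_{\mathcal G}$ and Haar probability measure $\mu$, and let $g_1^*,\dots,g_n^*\in\mathcal G$ be unknown. In the uniform corruption model UCM$(n,p,q)$, the graph $([n],E)$ is drawn from $G(n,p)$. Each edge is independently *good* with probability $q_g=1-q$ and *bad* otherwise. The set of good edges is $E_g$. One observes $E$ and

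$$g_{ij}=\begin{cases}g_i^*g_j^{*-1},& ij\in E_g,\\ \text{an independent sample from }\mu,& ij\in E\setminus E_g,\end{cases}$$

with $g_{ji}=g_{ij}^{-1}$. *Exact recovery* means finding $\hat g_1,\dots,\hat g_n$ with $\hat g_i\hat g_j^{-1}=g_i^*g_j^{*-1}$ for all $i,j$. Our upper bounds hold for every ground truth. In the lower bounds, the $g_i^*$ are independent samples from $\mu$.

The parameters may depend on $n$, and "w.h.p." means with probability $1-o(1)$. We write

$$D=np,\qquad a=npq_g,\qquad \rho=npq_g^2=\frac{a^2}{D},\qquad h=\frac{\log n}{2\log a}.\tag{1}$$

Thus $D$ is the degree, $a$ is the good degree, and $\rho$ is the signal-to-noise ratio of the spectral method. Our main assumption is

$$a-\log n-\log\log n\to\infty.\tag{2}$$

Proposition 1 shows that this is the information-theoretic threshold. Under (2) we have $h=o(\log n)$, so $C^h=n^{o(1)}$ for every constant $C>0$.

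### 1.2 Models of Computation

A *black-box algorithm* knows $n,p,q$ and $E$. It keeps group elements in registers, the first of which holds $e_{\mathcal G}$. One *operation* fills a new register with a measurement $g_{ij}$, with the product of two registers, or with the inverse of a register. The algorithm is then told which earlier registers hold the same element. Randomness and all other computation are free. The output is a list of $n$ registers.

For the permutation group $S_N$ we consider two further models.

- In the *distance model*, the algorithm also learns the normalized Hamming distances between registers, rounded to a prescribed number of bits. This model contains CEMP with any cycle set and any reweighting, followed by propagation along a spanning tree.
- In the *entry model*, the algorithm is unrestricted. We count the entries $g_{ij}(u)$, $u\in[N]$, that it reads, in either orientation of an edge.

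### 1.3 Informal Description of the Method and the Lower Bound

Suppose that $h$ is an integer. About $a^h=\sqrt n$ good paths of length $h$ leave a given node, so this is the length at which two of them begin to share an endpoint. A given target is reached twice with probability about $(a^h/n)^2$. Testing the target costs about $D^h/n$ products, one for each path that reaches it. One success therefore costs $nD^h/a^{2h}=n\rho^{-h}$. We show that the set of recovered nodes can be doubled repeatedly at essentially this price.

A lower bound must account for the short good cycles, which are easy to find. It must also account for commutators, which test many relations at once, and for repeated multiplication, which builds exponentially long words. We first reveal everything that short cycles can certify and show that this is very little. We then prove that the algorithm learns nothing more until half of a long good cycle appears literally inside one of its words. Each operation creates few new subwords, and this gives the bound.

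### 1.4 Contribution of This Work

**The exact complexity.** Theorems 1 and 2 give matching upper and lower bounds. To our knowledge, Theorem 2 is the first lower bound for the class of cycle-consistency methods.

**The limit of polynomial time.** Polynomially many operations suffice if and only if $\log D/\log a$ is bounded. In particular, sample complexity $p^{-1}q_g^{-1-\zeta}$ is attainable for every fixed $\zeta>0$, while the optimal order $p^{-1}q_g^{-1}$ is not attainable in general. Longer cycles thus improve the dependence on both $p$ and $q_g$, where [16] anticipated a tradeoff.

**Unrestricted algorithms.** For large $N$, the same bounds hold for $S_N$ in the entry model (Theorem 3).

**The price of treating all groups alike.** For $SO(2)$, a group-specific algorithm is superpolynomially faster than every black-box algorithm (Theorem 4). We do not prove a lower bound for algorithms that use the matrix entries of $SO(3)$.

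### 1.5 Organization of the Paper

Section 2 reviews earlier work. Section 3 describes the algorithm, and Section 4 states the results. Sections 5 and 6 prove the upper and lower bounds. Section 7 concludes, and the appendix contains the remaining proofs.

## 2 Related Works

### 2.1 Exact Recovery Under Uniform Corruption

Singer [22] studied the model for $SO(2)$ and identified the spectral threshold. Wang and Singer [23] proved exact recovery by a convex program when $q_g$ exceeds a constant. Zach et al. [24] used cycle inconsistencies to detect outliers.

Later guarantees for rotations are stated as a sample complexity, meaning the required order of $n/\log n$. It is $p^{-2}q_g^{-8}$ for CEMP [16] and $p^{-2}q_g^{-7}$ for ReSync [19]. It is $p^{-2}q_g^{-2}$ for the mode estimator of [16] and for the global minimizer of DESC [20]. LongSync [17] uses longer cycles and approaches $p^{-1}q_g^{-7/3}$ as their length grows.

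These papers compare with the benchmark $p^{-1}q_g^{-2}$, and [20] poses reaching it for Lie groups as an open problem. The benchmark is not a barrier for infinite groups. The analyses of large alphabets in [4, 22] already indicate this, and [5] passes the spectral threshold efficiently in block models with many communities. Our concern is the exact cost of passing it.

### 2.2 Computational Lower Bounds

Existing evidence of hardness for synchronization includes low-degree bounds for Gaussian multi-frequency models [14, 18]. We work instead with the black-box groups of Babai and Szemerédi [2], and we follow Shoup [21] in simulating an algorithm on formal expressions. The subword count in Lemma 8 is adapted from grammar compression [3]. Lemma 6 uses the intermediate-size argument of Aizenman and Lebowitz [1], and Lemma 7 uses the moment method of [13]. The entry model is handled by lazy exposure, as in [10].

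### 2.3 Lattice Methods

Theorem 4(ii) follows Frieze's analysis [9] of the Lagarias–Odlyzko algorithm. The closest precedent is due to Connelly, Gortler and Theran [6], who recover the cycle space of a graph from unlabeled lengths by lattice reduction. We apply that idea to the good subgraph.

## 3 Synchronization by Meeting in the Middle

Suppose that a node $u$ has a label $\hat g_u$. A path $P=(v,u_1,\dots,u_{\ell-1},u)$ then makes the *proposal* $g_{vu_1}\cdots g_{u_{\ell-1}u}\hat g_u$ for $v$. The algorithm accepts a value when two edge-disjoint paths propose it. This extends the mode estimator of [16].

Let $R=\lceil\log_2n\rceil$. Fix the following disjoint sets of nodes: four *pools* $U_0,U_0',U_1,U_1'$ of size $\lfloor n/8\rfloor$, the block $B_0=\{1\}$, and blocks $B_1,\dots,B_R$ of size $\lfloor n/(3R)\rfloor$. Put

$$b=a/64,\qquad s_*=\max\{2,\ 128\,n\log a/a^2\}.$$

**Algorithm 1.** Set $A_0=\{1\}$ and $\hat g_1=e_{\mathcal G}$.

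*Phase 1 (doubling).* For $t=0,1,\dots$, while $s=2^t<s_*$, perform the following stage.

1. Let $\ell\ge2$ be the smallest integer with $sb^{2\ell}\ge n\log^3n$. Put $\theta=\min\{1,sb^\ell/n\}$.
2. Let $W$ consist of the first $w=\lceil16(s+\log n)/\theta^2\rceil$ nodes of $B_{t+1}$. The current pools are $U=U_{t\bmod2}$ and $U'=U'_{t\bmod2}$.
3. For each $v\in W$, compute the proposals of all simple paths of length $\ell$ from $v$ to $A_t$ with interior in $U$. Do the same for $U'$. If the two lists share a value, label $v$ with it.
4. Let $A_{t+1}$ consist of the first $2s$ labeled nodes of $W$. Stop with failure if there are fewer.

*Phase 2 (completion).* Keep only the labels of the last set $A_t$. Process each labeled node $u$ once, one node per step, by sending $g_{vu}\hat g_u$ to every unlabeled neighbor $v$. Label $v$ as soon as two of the proposals it has received in this phase agree.

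Phase 2 is two-neighbor bootstrap percolation on the good graph, a process analyzed for random starting sets in [12].

## 4 Theory for Uniform Corruption

### 4.1 Main Results

Fix $\epsilon\in(0,1)$ and define

$$h_\pm=\lceil(1\pm\epsilon)h\rceil,\qquad T_\pm=n^{\pm\epsilon}\Big(\frac n{q_g}+n\rho^{-h_\pm}\Big).$$

**Theorem 1.** *Assume (2). Let $\mathcal G$ be an infinite compact group, or a finite group with $|\mathcal G|/T_+^2\to\infty$. Then w.h.p. Algorithm 1 achieves exact recovery and finds a spanning tree of good edges, using at most $T_+$ operations. If group operations and comparisons in a total order take unit time, its running time is w.h.p. at most $(|E|+T_+)\log^{O(1)}n$.*

**Theorem 2.** *Assume (2), and let $\mathcal G$ be a nonabelian connected compact Lie group. Every black-box algorithm with at most $T_-$ operations achieves exact recovery with probability $o(1)$.*

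The next statement shows that assumption (2) is sharp.

**Proposition 1.** *Let $\mathcal G$ be an infinite compact group. If $npq\to\infty$ and $a-\log n-\log\log n\to-\infty$, then every estimator achieves exact recovery with probability $o(1)$.*

### 4.2 Complexity Estimates

Let $\kappa=\log D/\log a$. By the *complexity* we mean the least number of black-box operations that gives exact recovery with probability at least $1/2$.

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold.*

1. *Let $p=n^{-\alpha}$ and $q_g=n^{-\beta}$, where $\alpha,\beta\ge0$ are fixed, $\gamma=1-\alpha-\beta>0$ and $1/(2\gamma)\notin\mathbb Z$. The complexity is $n^{\chi+o(1)}$, where*
$$\chi=1+\max\big\{\beta,\ (\beta-\gamma)\lceil1/(2\gamma)\rceil\big\}.$$
2. *If $a=n^{o(1)}$, the complexity is $n^{(1+o(1))\max\{1,\kappa/2\}}$.*
3. *The complexity is polynomial in $n$ if and only if $\kappa=O(1)$.*

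*Proof.* Part 1 follows by substituting $\rho=n^{\gamma-\beta}$ and $h=1/(2\gamma)$ and letting $\epsilon\to0$. For part 2, note that $h\to\infty$, $n\rho^{-h}=n^{\kappa/2}$ and $\log(1/q_g)=o(\kappa\log n)$. For part 3, we have $\rho^{-h_+}\le D^{2h+1}\le n^{\kappa+1}$. Conversely, part 2 applies along any subsequence on which $\kappa\to\infty$. ∎

In part 2, the exponent leaves $1$ at $\kappa=2$, which is the spectral threshold $\rho=1$. In part 1, the exponent is discontinuous. For example, on the complete graph it jumps from $2$ to $5/2$ at $q_g=n^{-3/4}$. For $p=1$ and $q_g=2\log n/n$, the complexity is

$$n^{(1/2+o(1))\log n/\log\log n}.\tag{3}$$

If $n/\log n\ge2p^{-1}q_g^{-1-\zeta}$, then $\kappa\le1+1/\zeta$ and Algorithm 1 runs in polynomial time. At the benchmark $\zeta=1$, its time is $|E|\,n^{o(1)}$.

### 4.3 Permutation and Angular Synchronization

**Theorem 3.** *Assume (2), and let $\mathcal G=S_N$.*

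*(i) In the distance model with any prescribed precision, the conclusion of Theorem 2 holds if $N$ is large enough in terms of $n,p,q$ and the precision.*

*(ii) Let $q\ge1/2$ and $N\ge nT_+^2$. A spanning tree of good edges can be found w.h.p. by reading at most $T_+$ entries. Every algorithm that reads at most $T_-$ entries finds one with probability $o(1)$.*

The bound in (ii) is smaller than the input size. It measures the cost of locating correct matches between images when the number of features is large.

**Theorem 4.** *Assume (2), and let $\mathcal G=SO(2)$.*

*(i) If $q_g\to0$, every black-box algorithm with $o(q_g^{-(1-\epsilon)h})$ operations achieves exact recovery with probability $o(1)$.*

*(ii) Given $O(|E|^2)$ bits of each measured angle, a deterministic polynomial-time algorithm finds $E_g$ w.h.p.*

By part (i) and Theorem 1, formula (3) also holds for $SO(2)$.

## 5 Proof of Theorem 1

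Throughout the proofs, $n$ is sufficiently large. We use the Chernoff bound $\Pr(X\le\mathbb EX/2)\le\exp(-\mathbb EX/8)$ for binomial $X$.

Define the *ideal run* of Algorithm 1 by declaring two proposals equal exactly when both paths are good. This run depends only on $(E,E_g)$, and all its labels satisfy $\hat g_v=g_v^*g_1^{*-1}$. Lemmas 1–3 concern the ideal run.

### 5.1 The Doubling Phase

Since $b^{2h_+}\ge n^{1+\epsilon/2}$, every stage has $\ell\le\max\{2,h_+\}=o(\log n)$. The set $W$ fits in its block. Indeed, if $\theta=1$ then $w=O(s_*+\log n)=o(n/\log n)$. If $\theta<1$ then $w\le33n^2\log n/(sb^{2\ell})\le33n/\log^2n$.

**Lemma 1.** *W.h.p., no stage of Phase 1 fails.*

*Proof.* Let $\mathcal F_t$ record the state (absent, good or bad) of all pairs except those between $B_t\cup B_{t+1}$ and the current pools. Because the pools alternate, $\mathcal F_t$ determines whether stage $t$ is reached and determines $A_t$. By symmetry, the conditional probability that the stage fails depends only on the graphs inside the current pools, and not on which $s$-subset of $B_t$ is $A_t$. It therefore suffices to bound the failure probability for a fixed $A_t$.

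Put $m_i=\min\{sb^i,n/b\}$ and $L_0=A_t$. We construct disjoint sets $L_1,\dots,L_{\ell-1}\subseteq U$ with $|L_i|=\lceil m_i\rceil$, such that each node of $L_i$ has a good neighbor in $L_{i-1}$. These sets occupy at most $\ell(n/b+1)=o(n)$ nodes, so at least $n/9$ candidates remain at each step.

The pairs between the candidates and $L_{i-1}$ have not been exposed. Each candidate independently has a good neighbor there with probability at least $\frac12\min\{1,am_{i-1}/n\}$. The expected number of such candidates is at least

$$\tfrac1{18}\min\{n,am_{i-1}\}\ge\max\{2m_i,\ a/18\}.$$

Hence the step fails with probability at most $\exp(-a/144)\le n^{-1/144}$. We construct $L_i'\subseteq U'$ in the same way.

Each $v\in W$ now independently has good neighbors in both $L_{\ell-1}$ and $L'_{\ell-1}$ with probability at least $\theta^2/4$. Every such node is labeled. Their expected number is at least $4(s+\log n)$, so there are at least $2s$ of them except with probability $n^{-1/2}$. The total failure probability is at most $R(n^{-1/144}\log n+n^{-1/2})=o(1)$. ∎

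**Lemma 2.** *W.h.p., the total over all stages of the number of walks of length $\ell$ from $W$ to $A_t$ with interior in one current pool is at most $n^{1+o(1)}\max\{1,\rho^{-h_+}\}$.*

*Proof.* A node has more than $D$ neighbors in its own pool with probability at most $(\mathrm e/8)^D=o(1/n)$. Assume that no node does. This event is determined by each $\mathcal F_t$. Given $\mathcal F_t$, the expected number of walks through one pool is at most $wsp^2nD^{\ell-2}$. Writing $\xi=sb^\ell/n$ and using $w\le33s\log n/\theta^2$, we obtain

$$wsp^2nD^{\ell-2}=\frac{wsD^\ell}{n}\le33\,n\log n\,\Big(\frac{64^2}{\rho}\Big)^{\ell}\max\{1,\xi\}^2.\tag{4}$$

Suppose that $\xi\le\log^3n$. Then $h_+\ge2$, since $h_+=1$ would give $\xi\ge b^2/n\ge n^{\epsilon/2}$. Thus $\ell\le h_+$, and (4) is at most $n^{1+o(1)}\max\{1,\rho^{-h_+}\}$.

Suppose that $\xi>\log^3n$. If $\ell\ge3$, minimality would give $sb^\ell\le sb^{2\ell-2}<n\log^3n$. So $\ell=2$. If $s<128n\log a/a^2$, we would have $\xi\le\log n$. So $s=1$. Also $\theta=1$, and the left side of (4) is $O(n\log n)$.

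Summing over the stages and applying Markov's inequality completes the proof. ∎

### 5.2 The Completion Phase

**Lemma 3.** *W.h.p., from every correctly labeled starting set of size at least $s_*$, Phase 2 labels all nodes using $O(n\log n/q_g)$ operations.*

*Proof.* When the phase ends, every node outside the labeled set $S$ has at most one good neighbor in $S$. For a fixed $S$ of size $s\ge2$, this has probability at most

$$\big((1+y)\mathrm e^{-y}\big)^{n-s},\qquad y=(s-1)a/n.\tag{5}$$

Let $s_*\le s\le n/2$. We have $y\ge sa/(2n)$ and $y-\log(1+y)\ge\min\{y,y^2\}/4$. So (5) is at most

$$\exp\big(-s\min\{a/16,\ sa^2/(32n)\}\big)\le a^{-4s}.$$

There are at most $(\mathrm en/s)^s\le a^{3s}$ sets of size $s$, so these sizes contribute $o(1)$.

Now let $m=n-s\in[1,n/2]$. The union bound for this size is

$$\Big(\frac{\mathrm en}{m}(1+a)\,\mathrm e^{-a+(m+1)a/n}\Big)^m.$$

For $m\le n/a$, the base is at most $\mathrm e^3n(1+a)\mathrm e^{-a}$, which is $o(1)$ by (2). For $m>n/a$, it is at most $\mathrm e^2a(1+a)\mathrm e^{-a/2}=o(1)$. Hence $S=[n]$ w.h.p.

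Given $E$, the set of examined edges is determined by the steps at which each node is labeled and processed. There are thus at most $(n+2)^{2n}$ possible sets. The actual set contains at most $2n$ good edges, because a node receives at most two good proposals. A fixed set of at least $24n\log n/q_g$ edges contains so few good edges with probability at most $n^{-3n}$. A union bound finishes the proof. ∎

### 5.3 The Actual Run

By Lemmas 1–3, the ideal run w.h.p. labels every node within $T_+$ operations. Its accepted paths form a connected spanning graph of good edges.

Condition on such a pair $(E,E_g)$. The ideal run compares at most $T_+^2$ pairs of simple, edge-disjoint paths. If a pair contains a bad edge, that edge occurs in it exactly once, so the ratio of the two proposals has law $\mu$. The actual run therefore equals the ideal run except with probability $T_+^2\mu(\{e_{\mathcal G}\})=o(1)$.

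To list the paths of a stage, first compute for each $i<\ell$ which pool nodes reach $A_t$ by a walk of length $i$ through their pool. Prune the adjacency lists accordingly. This takes time $O(\ell(|E|+n))$. A depth-first search then lists the walks of Lemma 2 without dead ends, and we discard those that are not simple. Search trees find equal proposals. This gives the stated running time. ∎

**Remark 1 (bounded noise).** Suppose that each good measurement is perturbed by at most $\delta$ in a bi-invariant metric $d_{\mathcal G}$. Every proposal is a product of at most $2n$ measurements, so it moves by at most $2n\delta$. Declare two proposals equal when their distance is at most $4n\delta$. The same argument then yields a spanning tree of good edges w.h.p., provided that $T_+^2\,\mu\{g:d_{\mathcal G}(g,e_{\mathcal G})\le8n\delta\}\to0$.

## 6 Proof of Theorem 2

Section 6.1 replaces $\mathcal G$ by a free group. Section 6.2 reveals the short cycles, and Section 6.3 counts the remaining paths. Section 6.4 describes how a new equality can arise. Section 6.5 combines these results.

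### 6.1 Reduction to a Free Group

For $J\subseteq E$, let $F_J$ be the free group on letters $x_i$, $i\in[n]$, and $y_{ij}$, $ij\in E\setminus J$, with the convention $y_{ji}=y_{ij}^{-1}$. Set $y_{ij}=1$ for $ij\in J$. *World $J$* is the instance over $F_J$ given by

$$g_i^*=x_i,\qquad g_{ij}=x_iy_{ij}x_j^{-1}.$$

Under UCM, given $(E,E_g)$, the elements $g_i^*$ and the errors $g_i^{*-1}g_{ij}g_j^*$ of the bad edges are independent samples from $\mu$. Epstein [7] proved that almost every finite tuple in a connected nonsolvable Lie group freely generates a free group. A nonabelian connected compact Lie group is nonsolvable. Thus we may assume that the algorithm runs in world $E_g$.

**Lemma 4.** *In world $E_g$, an algorithm with $T$ operations achieves exact recovery with probability at most $Tq_g/(n-1)$.*

*Proof.* The answers depend only on the states of the edges already loaded. Each newly loaded edge is therefore good with conditional probability $q_g$, and the expected number of loaded good edges is at most $Tq_g$.

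Suppose that these edges have a connected component $S\ne[n]$. Define a homomorphism $F_{E_g}\to\mathbb Z$ by $x_i\mapsto\mathbf 1_S(i)$ and, for bad edges, $y_{ij}\mapsto\mathbf 1_S(j)-\mathbf 1_S(i)$. It vanishes on every register, but not on $x_ix_j^{-1}$ for $i\in S$ and $j\notin S$. So recovery requires at least $n-1$ loaded good edges, and Markov's inequality applies. ∎

The following proposition gives the second term of $T_-$. It rules out recovering even a constant fraction of the ratios.

**Proposition 2.** *Assume (2) and $\rho\to0$, and fix $\eta\in(0,1/3)$. Let an algorithm in world $E_g$ use at most*

$$T=n^{1-3\eta}\rho^{-\lceil(1-\eta)h\rceil}$$

*operations. For independent uniform $i,j\in[n]$, we have $\Pr(\hat g_i\hat g_j^{-1}=x_ix_j^{-1})=o(1)$.*

In Sections 6.2–6.4 we only assume (2) and $\eta\in(0,1)$. Put $k=\lceil2(1-\eta)h\rceil$ and $r=\lceil8/\eta\rceil$. Then

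$$a^{k-1}<n^{1-\eta}\le a^k,\qquad \lceil k/2\rceil=\lceil(1-\eta)h\rceil,\qquad k=o(\log n).\tag{6}$$

### 6.2 Revealing the Short Cycles

For edge sets $J\subseteq H$, let $H/J$ be the multigraph whose vertices are the components of $([n],J)$ and whose edges are $H\setminus J$. Loops and pairs of parallel edges count as cycles. A cycle is *short* if its length is less than $k$.

Start from $J=\emptyset$ and add a short cycle of $E_g/J$ to $J$ for as long as one exists. Let $K$ be the resulting set. Every cycle of $E_g/K$ has length at least $k$.

**Lemma 5.** *The set $K$ does not depend on the choices made. Moreover:*

*(a) Given $E$ and $K$, a set $S\subseteq E\setminus K$ is contained in $E_g$ with probability at most $q_g^{|S|}$.*

*(b) Given $K$, an increasing event for $E\setminus K$ is at most as likely as it is when the pairs outside $K$ are present independently with probability $p$.*

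*Proof.* Let $K'$ be any outcome, let $J\subseteq K'$, and let $C$ be a short cycle of $E_g/J$. If $C\setminus K'$ were nonempty, it would be a closed trail in $E_g/K'$ and would contain a short cycle. So $C\subseteq K'$. By induction every outcome is contained in every other, which proves uniqueness.

Consequently, for each possible value $J$ of $K$,

$$\{K=J\}=\{J\subseteq E_g\}\cap\{E_g/J\text{ has no short cycle}\}.$$

The second event is decreasing in $E_g\setminus J$. Harris's inequality [11] states that an increasing and a decreasing event are nonpositively correlated under a product measure. Applied given $E$, it yields (a). For (b), write $E$ as the union of $E_g$ and an independent Erdős–Rényi graph, and apply the inequality to the two graphs jointly. ∎

**Lemma 6.** *W.h.p., the components $X$ of $([n],K)$ satisfy*

$$\max_X|X|\le\log n,\qquad\sum_X|X|^2\le2n.\tag{7}$$

*Proof.* A connected graph with $v$ nodes and $m$ edges has cycle rank $\beta=m-v+1$. Each step of the construction joins at most $k-1$ components by at most $k-1$ edges. The new cycle rank is one more than the sum of the old ranks. Thus every component, at every step, satisfies $m\le(k-1)\beta$. If some rank reaches $r$, then the first such rank lies in $[r,kr]$.

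Let $1\le\beta\le kr$ and $m\le(k-1)\beta$, so that $v\le m\le k^2r$. We count connected good subgraphs with these parameters by choosing a spanning tree and $\beta$ further edges. By (6), their expected number is at most

$$\binom nv v^{v-2}v^{2\beta}\Big(\frac an\Big)^m\le n^{1-\beta}\mathrm e^vv^{2\beta}a^m\le n\big(\mathrm e^kk^4r^2n^{-\eta}\big)^\beta=n^{1-(\eta-o(1))\beta}.$$

Summing over $m$ and $\beta\in[r,kr]$ gives $o(1)$. So w.h.p. every component has rank less than $r$, and hence at most $kr\le\log n$ nodes. Summing over $1\le\beta<r$ and using Markov's inequality shows that w.h.p. at most $n^{1-\eta/2}$ nodes lie in nontrivial components. These two facts imply (7). ∎

### 6.3 Counting Paths After Contraction

**Lemma 7.** *There is a constant $C=C(\eta)\ge1$ such that w.h.p., for every $m\ge1$, any two distinct vertices of $E/K$ are joined by at most*

$$n^\eta C^m\max\{1,D^m/n\}$$

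*paths of length $m$.*

*Proof.* Condition on a set $K$ that satisfies (7). By Lemma 5(b), we may let the other pairs be present independently with probability $p$. Fix the two endpoints, and let $Z$ count the paths of length $m$ between them.

Two components $X,Y$ have $|X||Y|$ potential edges between them. So (7) gives

$$\mathbb EZ\le p^m(2n)^{m-1}\log^2n\le(2D)^m\log^2n/n.$$

The variable $Z$ exceeds $2^m$ times this bound with probability at most $2^{-m}$. A union bound settles all $m>\log^2n$.

Let $m\le\log^2n$. Give a potential path $P$ the weight $p^{|P\setminus H|}$, where $H$ is a union of at most $r-1$ potential paths of length $m$ between the endpoints. Let $M$ be the maximum over $H$ of the total weight of all such $P$. Expanding $Z^r$ one path at a time gives $\mathbb EZ^r\le M^r$.

Mark the two endpoints and the vertices of $H$. There are at most $2rm$ marked vertices. A path splits into edges of $H$ and *excursions*, which are subpaths outside $H$ with marked ends and unmarked interior. There are at most $3^m$ patterns for this splitting.

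From a given marked vertex, there are at most $2r$ choices of an edge of $H$. By (7), the excursions of length $t$ from that vertex have total weight at most

$$p^t(2n)^{t-1}\cdot2rm\log^2n\le(2D)^t\,\omega/n,\qquad\text{where }\omega=2r\log^4n.$$

Since $r\le D$ and $\omega\le n$, a pattern that includes an excursion has total weight at most $(2D)^m\omega/n$. Hence

$$M\le(2r)^m+(6D)^m\omega/n.$$

Finally, $\Pr(Z>n^{\eta/2}M)\le n^{-\eta r/2}\le n^{-4}$. A union bound over the endpoints and $m$ completes the proof. ∎

### 6.4 A New Equality Requires Half of a Good Cycle

We regard the registers of world $K$ as reduced words in $F_K$. A *subword* is a block of consecutive letters.

**Lemma 8.** *After $T$ operations, the registers contain at most $Tm$ distinct subwords that consist of $m$ letters $y_{ij}$, where a word is identified with its inverse.*

*Proof.* A measurement adds at most one such subword, and an inverse adds none. The reduced form of a product $UV$ is a prefix of $U$ followed by a suffix of $V$. A new subword must cross the junction, so there are at most $m-1$ new ones. ∎

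Add a base vertex to $E/K$. For each $i$, add an edge named $x_i$ from the base vertex to the component of $i$. Call the resulting multigraph $\Gamma$. Each measurement spells a closed walk in $\Gamma$ from the base vertex. Therefore every register spells a non-backtracking walk that starts and ends there.

Call the letter $y_{ij}$ *good* if $ij\in E_g\setminus K$. The homomorphism $\pi:F_K\to F_{E_g}$ deletes the good letters. We say that a cycle of length $j$ is *half-written* in a word if some arc of $\lceil j/2\rceil$ consecutive edges of the cycle, in either direction, is a subword.

**Lemma 9.** *Let $U$ and $V$ be registers of world $K$ in which no cycle of $E_g/K$ is half-written. Then deleting the good letters from either word leaves a reduced word. Moreover, if $U\ne V$ then $\pi(U)\ne\pi(V)$.*

*Proof.* A maximal run of good letters is a non-backtracking walk in $E_g/K$. Its first repeated vertex would close a cycle that is written in full. So every run is a path, and a nonempty run has distinct endpoints. The letters on the two sides of such a run cannot be mutually inverse, since the run would then be closed. This proves the first claim.

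Suppose that $\pi(U)=\pi(V)$. By the first claim, $U$ and $V$ have the same sequence of remaining letters. If $U\ne V$, some gap between two consecutive remaining letters is filled by different paths $P$ and $P'$. These paths have the same endpoints, which the two adjacent letters determine.

Follow $P$ from the vertex where it first departs from $P'$ until it next meets $P'$. This segment and the corresponding segment of $P'$ form a cycle of $E_g/K$. The longer segment contains at least half of the edges of the cycle. So the cycle is half-written in $U$ or $V$, a contradiction. ∎

### 6.5 Conclusion of the Proof

*Proof of Proposition 2.* Append two operations that compute $U=\hat g_i\hat g_j^{-1}$. Condition on $i,j$, on the random choices of the algorithm, and on a pair $(E,K)$ that satisfies Lemmas 6 and 7. The run of the algorithm in world $K$, cut off at its budget, is now fixed. Let $\mathcal E$ be the event that some cycle of $E_g/K$ is half-written in a register of this run.

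Outside $\mathcal E$, Lemma 9 shows that $\pi$ is injective on the set of words held in the registers. By induction on the operations, the run in world $E_g$ receives the same answers and makes the same choices.

A half-written cycle of length $m$ is determined by a subword of length $\lceil m/2\rceil$ and a closing path of length $\lfloor m/2\rfloor$. Only lengths $m\ge k$ can occur in $E_g/K$. Lemmas 5(a), 7 and 8 give

$$\Pr(\mathcal E)\le\sum_{m\ge k}(T+2)\,m\,n^\eta C^m\max\{1,D^{\lfloor m/2\rfloor}/n\}\,q_g^m.$$

We have $q_g=\rho/a\le\rho\le1$ and $Dq_g^2=\rho$. Together with (6), these imply for $m\ge k$ that

$$q_g^m\le n^{\eta-1}\rho^{\lceil m/2\rceil},\qquad D^{\lfloor m/2\rfloor}q_g^m\le\rho^{\lceil m/2\rceil}.$$

Since $\rho\to0$ and $k=o(\log n)$, it follows that

$$\Pr(\mathcal E)\le3Tn^{2\eta-1}\sum_{m\ge k}(4C^2\rho)^{\lceil m/2\rceil}\le Tn^{2\eta-1+o(1)}\rho^{\lceil k/2\rceil}=n^{-\eta+o(1)}.$$

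Suppose that $i$ and $j$ lie in different components of $K$. If $\mathcal E$ fails and $\pi(U)=x_ix_j^{-1}$, then Lemma 9 gives $U=x_iYx_j^{-1}$, where all letters of $Y$ are good. The word $Y$ is fixed, and it is nonempty because $U$ is a walk in $\Gamma$. By Lemma 5(a), all its letters are good with probability at most $q_g=o(1)$.

By (7), the nodes $i$ and $j$ lie in the same component with probability at most $2/n$. ∎

*Proof of Theorem 2.* By passing to subsequences, we may assume that one of the following cases holds for all $n$.

*Case 1: $\rho^{-h_-}\le n^{\epsilon/2}/q_g$.* Then $T_-q_g\le2n^{1-\epsilon/2}$, and Lemma 4 applies.

*Case 2: $\rho^{-h_-}>n^{\epsilon/2}/q_g$.* Since $h_-=o(\log n)$, we have $\rho\to0$. With $\eta=\epsilon/7$,

$$2T_-+2n\le6n^{1-\epsilon/2}\rho^{-h_-}\le n^{1-3\eta}\rho^{-\lceil(1-\eta)h\rceil}.\tag{8}$$

Proposition 2 applies, even with $2T_-+2n$ operations. ∎

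## 7 Conclusion

Under uniform corruption, the cost of cycle consistency is governed by the spectral signal-to-noise ratio $\rho$ and by the length $h$ at which good paths begin to meet. When $\rho\ge1$, it essentially suffices to load enough measurements to contain a good spanning tree. When $\rho<1$, there is an additional cost of $n\rho^{-\lceil h\rceil}$, which no adaptive choice of products avoids.

The main remaining question is whether an algorithm that uses the matrix entries of $SO(3)$ can reach threshold (2) in polynomial time on dense graphs. The lattice method for $SO(2)$ relies on commutativity and gives no such algorithm. We also leave open the exact black-box exponent for $SO(2)$ in the polynomial range.

## Appendix A: Supplementary Proofs

### A.1 Proof of Proposition 1

Let $I_v$ be the event that $v$ has at most one good edge, and let $X=\sum_v\mathbf 1_{I_v}$. Then $\mathbb EX\sim n(1+a)\mathrm e^{-a}\to\infty$. Put $p_g=a/n$. Conditioning on the pair $uv$ gives

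$$\operatorname{Cov}(\mathbf 1_{I_u},\mathbf 1_{I_v})=p_g(1-p_g)\Pr\big(\mathrm{Bin}(n-2,p_g)=1\big)^2\le\frac{p_g}{1-p_g}\Pr(I_v)^2.$$

By Chebyshev's inequality, $X\ge\mathbb EX/2$ w.h.p. The event $\mathcal S$ of exact recovery therefore satisfies

$$\Pr(\mathcal S)\le o(1)+\frac{2\,\mathbb E(X\mathbf 1_{\mathcal S})}{\mathbb EX}\le o(1)+2\max_v\Pr(\mathcal S\mid I_v).$$

Given $I_v$, reveal the good degree of $v$ and all $g_u^*$ with $u\ne v$. Exact recovery would then determine $g_v^*$. If the good degree is zero, $g_v^*$ is independent of the data and is guessed with probability zero.

If the good degree is one, the elements $g_{vu}g_u^*$, over the neighbors $u$, are independent samples from $\mu$ whichever edge is good. So $g_v^*$ is a uniform choice among $\deg(v)$ distinct values. Here $\deg(v)-1$ dominates $\mathrm{Bin}(n-2,pq)$. Hence the success probability is at most $1/((n-1)pq)=o(1)$. ∎

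### A.2 Proof of Theorem 3

(i) Consider a nontrivial reduced word of length at most $L$ in independent uniform permutations. Follow one point through the word, exposing values only when they are needed. The trajectory can return to its start only if a newly exposed value is a visited point. This has probability at most $L^2/(N-L)$. So the fraction of points fixed by the word tends to zero in probability as $N\to\infty$.

For a given $n$, only finitely many words can arise in comparisons and in the test of the output. For large $N$, with probability at least $1-1/n$, all the nontrivial ones have rounded distance $1$ from the identity. The distances then reveal only the equalities of world $E_g$, and Section 6 applies.

(ii) For the upper bound, run Algorithm 1 while storing only the image of one fixed point under each label. A proposal along a path of length $\ell$ reads $\ell$ entries. If two compared paths contain a bad edge, their proposals agree with probability $1/N$. So the run equals the ideal run except with probability $T_+^2/N+o(1)=o(1)$.

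For the lower bound, let the algorithm read $T\le T_-$ entries. Take disjoint copies $\Omega_0,\dots,\Omega_n$ of $[N]$. View $g_i^*$ as a uniform bijection $\Omega_0\to\Omega_i$, and the error of each bad edge as a uniform permutation of $\Omega_0$. Answer a query $g_{ij}(u)$ by applying $g_j^{*-1}$, then the error if $ij$ is bad, and then $g_i^*$. Expose each value when it is first needed.

At most $2T$ newly exposed values lie in $\Omega_0$. One of them is a visited point with probability at most $4T^2/(N-2T)=o(1)$. At this cost in total variation, we may make all of them unvisited points. A newly exposed value in $\Omega_i$, $i\ge1$, is uniform among the points of $\Omega_i$ not yet seen.

The exposed values now form a forest. Its roots are the points that the algorithm named without having seen them. Two chains of queries end at the same point exactly when they have the same root and their products agree in $F_{E_g}$. A black-box algorithm in world $E_g$ can therefore generate the answers with two operations per query, by storing a root and a register for each point seen. With $2n$ more operations, it loads the output tree and multiplies along it. If the tree is good, this gives exact recovery.

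In Case 2 of Section 6.5, this has probability $o(1)$ by (8). In Case 1, the number of loaded good edges is dominated by $\mathrm{Bin}(T+n,q_g)$, as in Lemma 4. Its mean is at most $(1/2+o(1))n$, so it reaches $n-1$ with probability $o(1)$. ∎

### A.3 Proof of Theorem 4

(i) Independent uniform elements of $\mathbb R/\mathbb Z$ almost surely satisfy no nontrivial integer relation. We may therefore use the abelianizations of the worlds of Section 6.1. Define $K$ with $\eta=\epsilon$, and fix the run in world $K$ as before. Its registers are integer circulations on $\Gamma$.

If two distinct registers become equal in world $E_g$, their difference is a nonzero circulation on $E_g/K$. It is then supported on at least $k$ edges. By Lemma 5(a), this happens for some pair of registers with probability at most $T^2q_g^k=o(1)$, where $T$ is the number of operations.

By Lemma 6, we can w.h.p. choose $i$ and $j$ in different components of $K$. Then $x_i-x_j$ is not a circulation, so $\hat g_i-\hat g_j-(x_i-x_j)$ is a fixed nonzero element of world $K$. It vanishes in world $E_g$ with probability at most $q_g=o(1)$.

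(ii) Under (2), the good graph is w.h.p. 2-connected [8]. Fix such a pair $(E,E_g)$, orient the edges, and put $m=|E|\ge n$. Write the measurements as $\vartheta\in[0,1)^E$. Let $A=2^{m/2+1}n$, and let $M$ be the smallest power of two with

$$M\ge2^{n+1}(m+1)A(3A)^m.$$

Then $\log M=O(m^2)$, so the input determines the vector $c=\lfloor M\vartheta\rfloor$. Consider the lattice

$$\Lambda=\{(z,\langle z,c\rangle+Mt):\ z\in\mathbb Z^E\text{ is a circulation},\ t\in\mathbb Z\}.$$

Its rank is at most $m+1$, and a basis is obtained from the fundamental cycles of any spanning tree. Call a vector *small* if its norm is at most $A$. The algorithm computes an LLL-reduced basis and outputs the union of the supports of $z$ over the small basis vectors.

Every small vector satisfies $|\langle z,\vartheta\rangle+t|\le(m+1)A/M$. If $z$ is nonzero on a bad edge, then $\langle z,\vartheta\rangle$ is uniform modulo one. There are at most $(3A)^m$ integer vectors $z$ of norm at most $A$. So, except with probability $2^{-n}$, every small vector has $z$ supported on $E_g$. For such $z$, the number $\langle z,\vartheta\rangle$ is an integer, which forces $t=-\langle z,\vartheta\rangle$. A small vector is thus a linear function of its part $z$.

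Let $\nu$ be the cycle rank of the good graph. Its fundamental cycles give $\nu$ independent lattice vectors of norm at most $2n$. By [15, Proposition 1.12], if a lattice of rank $d$ contains $\nu$ independent vectors of norm at most $L$, then the first $\nu$ vectors of a reduced basis have norm at most $2^{(d-1)/2}L$. A reduced basis is computed in polynomial time [15].

Hence the first $\nu$ basis vectors are small. Their parts $z$ are independent, so they span the rational cycle space of the good graph. Every good edge lies on a good cycle, and the output is therefore $E_g$. ∎

## References

1. M. Aizenman, J. L. Lebowitz. Metastability effects in bootstrap percolation. *J. Phys. A* 21 (1988).
2. L. Babai, E. Szemerédi. On the complexity of matrix group problems I. *FOCS* (1984).
3. M. Charikar et al. The smallest grammar problem. *IEEE Trans. Inf. Theory* 51 (2005).
4. Y. Chen, C. Suh, A. J. Goldsmith. Information recovery from pairwise measurements. *IEEE Trans. Inf. Theory* 62 (2016).
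5. B. Chin, E. Mossel, Y. Sohn, A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. *COLT* (2025).
6. R. Connelly, S. J. Gortler, L. Theran. Reconstruction in one dimension from unlabeled Euclidean lengths. arXiv:2007.06550.
7. D. B. A. Epstein. Almost all subgroups of a Lie group are free. *J. Algebra* 19 (1971).
8. P. Erdős, A. Rényi. On the strength of connectedness of a random graph. *Acta Math. Acad. Sci. Hungar.* 12 (1961).
9. A. M. Frieze. On the Lagarias–Odlyzko algorithm for the subset sum problem. *SIAM J. Comput.* 15 (1986).
10. O. Goldreich, D. Ron. Property testing in bounded degree graphs. *Algorithmica* 32 (2002).
11. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56 (1960).
12. S. Janson, T. Łuczak, T. Turova, T. Vallier. Bootstrap percolation on the random graph $G_{n,p}$. *Ann. Appl. Probab.* 22 (2012).
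13. S. Janson, K. Oleszkiewicz, A. Ruciński. Upper tails for subgraph counts in random graphs. *Israel J. Math.* 142 (2004).
14. A. Kireeva, A. S. Bandeira, D. Kunisky. Computational lower bounds for multi-frequency group synchronization. arXiv:2406.03424.
15. A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261 (1982).
16. G. Lerman, Y. Shi. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347.
17. S. Li, Y. Shi, G. Lerman. Efficient detection of long consistent cycles and its application to distributed synchronization. arXiv:2407.04260.
18. Z. Li. Improved computational lower bound of estimation for multi-frequency group synchronization. arXiv:2601.20522.
19. H. Liu, X. Li, A. M.-C. So. ReSync: Riemannian subgradient-based robust rotation synchronization. arXiv:2305.15136.
20. Y. Shi, C. Wyeth, G. Lerman. Robust group synchronization via quadratic programming. arXiv:2206.08994.
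21. V. Shoup. Lower bounds for discrete logarithms and related problems. *EUROCRYPT* (1997).
22. A. Singer. Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.* 30 (2011).
23. L. Wang, A. Singer. Exact and stable recovery of rotations for robust synchronization. *Inf. Inference* 2 (2013).
24. C. Zach, M. Klopschitz, M. Pollefeys. Disambiguating visual relations using loop constraints. *CVPR* (2010).
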